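# EFFICIENCY-CONSTRAINED BIAS-ROBUST M-ESTIMATES OF LOCATION WHEN THE SCALE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

In 1993 Martin and Zamar asked which monotone M-estimate of location has the smallest maximum asymptotic bias over an ε-contamination neighborhood of the normal model, given its Gaussian efficiency. They found the form of the answer in dimension one with known scale, and conjectured its form for unknown scale. We solve the problem for the spherical normal model in every dimension, for every ε < 1/2, and for every preliminary scale estimate that is bounded on the neighborhood and largest under remote outliers. The optimal score is unique up to a constant factor and is a truncated isotonic regression. In dimension one the conjectured form is correct whenever contamination can at most double the scale estimate, but it is false in general. For the interquartile range and ε close to 1/4, the optimal 90% efficient score has an interior plateau and maximum bias below 1.6, whereas the bias of the equally efficient Huber score tends to infinity. The optimum also beats all redescending scores whose root is chosen continuously, provided that the scale is known or that, in dimension one, the scale is the MAD, ε ≤ 0.32 and the efficiency is at least 94%. Finally, in dimension one, we bound the loss from using Huber's score as ε → 0 and find its exact asymptotic size as ε → 1/2.

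*Key words and phrases.* Bias-robustness, efficiency, nuisance scale, isotonic regression, redescending score.

## 1. Introduction.

Let observations in $\mathbb R^p$ come from a member of

$$\mathscr F=\{F: F=(1-\varepsilon)N_p(\mu,\sigma^2\mathrm{Id})+\varepsilon H\},\tag{1.1}$$

where $0<\varepsilon<1/2$ and $H$ is unrestricted. We wish to estimate $\mu$. An M-estimate is determined by a score $\psi$ and a preliminary estimate of $\sigma$. Write $B_\psi$ for its maximum asymptotic bias over $\mathscr F$ and $\mathrm{EFF}(\psi)$ for its efficiency at the normal model.

For $p=1$, Huber (1964) showed that no translation equivariant estimate has smaller maximum bias than the median, whose efficiency is only $2/\pi$. Hampel (1968) showed that Huber's score is the most efficient one under a bound on the gross-error sensitivity, which measures bias for infinitesimal ε [see Hampel, Ronchetti, Rousseeuw and Stahel (1986)]. Martin and Zamar (1993) posed the corresponding problem for fixed ε and monotone scores:

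$$\text{minimize } B_\psi\quad\text{subject to}\quad \mathrm{EFF}(\psi)\ge e.\tag{1.2}$$

Its dual is to maximize $\mathrm{EFF}(\psi)$ subject to $B_\psi\le B$.

Their main result, Theorem 2, concerns $p=1$ and known σ. It says that the search can be confined to scores which, for $x>0$, are truncated nonnegative combinations of $x$ and a function $L(x)$:

$$\min\{\alpha_1x+\alpha_2L(x),\,M\}.\tag{1.3}$$

Here $L(x)$ is proportional to $\sinh(Bx)$, and the best member of the family is found numerically. When σ is estimated, $L$ acquires a Gaussian factor and is no longer monotone, so their proof does not apply. From partial arguments and computations they conjectured that the solution still has the form (1.3), and reported that Huber's score remains an excellent approximation to it.

Related work treats other criteria or other models. Li and Zamar (1991) solved the minimax variance problem with unknown scale. Fraiman, Yohai and Zamar (2001) obtained location estimates that are minimax for monotone functions of the variance and bias under contamination. Yohai and Zamar (1997) and Svarc, Yohai and Zamar (2002) studied efficiency constraints for regression with bounded loss. We know of no solution of (1.2) with unknown scale.

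Our main result, Theorem 1, solves (1.2) and its dual for every $p$, under essentially the assumption on the scale estimate made by Martin and Zamar. The solution is

$$\psi^*=\min(\hat\theta,M),\qquad \theta(x)=x+\lambda L(x),\tag{1.4}$$

where $\hat\theta$ is the isotonic regression of θ, and $M$ and λ are the unique roots of two monotone equations. Section 4 proves the conjecture when the scale estimate can at most be doubled, and disproves it in general. Section 5 removes the monotonicity restriction for continuously chosen roots, in the two cases named in the abstract. Section 6 compares $\psi^*$ with Huber's score when $p=1$.

The least squares argument behind truncation is Hampel's, and Martin and Zamar adapted it to fixed ε. Our equation for $M$ has a form familiar from infinitesimal robustness [Rieder (1994)]. Monotone projection of a score was used by Feng, Kao, Xu and Samworth (2024) to find efficient convex losses in a problem with no bias constraint.

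## 2. Maximum bias and efficiency with a preliminary scale.

2.1. *The bias constraint.* By equivariance we take $\mu=0$ and $\sigma=1$. Let $Z$ have the standard normal law $\Phi_p$, and put

$$\beta=\frac{\varepsilon}{1-\varepsilon},\qquad F_y=(1-\varepsilon)\Phi_p+\varepsilon\delta_y .$$

Our assumptions on the score ψ and the scale functional $S$ are as follows.

(A1) $\psi:(0,\infty)\to[0,\infty)$ is nondecreasing, bounded and not identically zero.

(A2) $S(\Phi_p)=1$, $0<S(F)\le s<\infty$ for all $F\in\mathscr F$, and $S(F_y)\to s$ as $|y|\to\infty$.

Thus $s\ge1$, and known scale is the case $S\equiv s=1$. Scores that agree almost everywhere are identified.

Put $\rho(y)=\int_0^{|y|}\psi(r)\,dr$ and $\Psi(y)=\psi(|y|)y/|y|$, with $\Psi(0)=0$. For $p=1$, Ψ is the odd extension of ψ. The M-functional $T(F)$ minimizes

$$t\mapsto\int\Big[\rho\Big(\frac{y-t}{S(F)}\Big)-\rho\Big(\frac{y}{S(F)}\Big)\Big]dF(y).\tag{2.1}$$

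If Ψ is continuous, this amounts to solving

$$\int\Psi\Big(\frac{y-t}{S(F)}\Big)dF(y)=0.\tag{2.2}$$

The maximum bias is $B_\psi=\sup_{F\in\mathscr F}|T(F)|$.

Let ν be the law of $|Z|$. Inner products and norms of functions are those of $L^2(\nu)$, and $I(x)=x$. With $U$ the first coordinate of a uniform point on the unit sphere, define for $t\ge0$

$$L_t(x)=s^p\exp\{-t^2/2-(s^2-1)x^2/2\}\,E[U\sinh(stxU)].\tag{2.3}$$

This function is continuous, vanishes at $x=0$, and is positive for $t,x>0$. The map $t\mapsto L_t$ is continuous into $L^2(\nu)$. For bounded $\psi\ge0$ let

$$D_t(\psi)=\langle\psi,L_t\rangle-\beta\sup\psi .$$

The following extends Lemma 1 of Martin and Zamar (1993).

**LEMMA 1.** *Under (A1) and (A2), $D_t(\psi)$ is strictly increasing in $t$, and its unique zero is $B_\psi$. In particular, $B_\psi\le B$ if and only if $D_B(\psi)\ge0$.*

PROOF. Fix a unit vector $w$. For $t\ge0$ and $v>0$ let $g(t,v)=E[w^\top\Psi((Z+tw)/v)]$, which is jointly continuous. Writing the density of $(Z+tw)/s$ relative to $\Phi_p$ in polar coordinates gives $g(t,s)=\langle\psi,L_t\rangle$. The same calculation for $Z+tw$ expresses $g(t,v)$ as the integral of $\psi(x/v)$ against a nonnegative measure that does not depend on $v$. Hence $g$ is nonincreasing in $v$.

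The function ρ is convex and is affine on no line. Therefore $t\mapsto E\rho((Z-t)/v)$ is strictly convex on $\mathbb R^p$. Its gradient is $v^{-1}g(|t|,v)t/|t|$, so $g(\cdot,v)$ increases strictly from $0$ to $\sup\psi$.

Take $v=S(F)$. The contribution of $H$ to (2.1) is convex and has Lipschitz constant at most $\varepsilon\sup\psi/v$. Since $\varepsilon<1/2$, the minimizer exists, is unique, and satisfies

$$g(|T(F)|,s)\le g(|T(F)|,v)\le\beta\sup\psi .$$

In particular $T$ is bounded on $\mathscr F$. For $F=F_y$ and $|y|\to\infty$, the subgradients of ρ at $(y-T(F_y))/S(F_y)$ therefore have norms tending to $\sup\psi$. The first order condition and (A2) give $g(|T(F_y)|,s)\to\beta\sup\psi$. □

The constant score gives the median, or the spatial median if $p>1$. Its maximum bias $b$ does not depend on $S$, and $D_B(1)>0$ exactly when $B>b$.

2.2. *Efficiency.* By symmetry, estimation of the scale does not enter the usual formula for the asymptotic variance at $\Phi_p$. As is customary, we define the efficiency by that formula:

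$$\mathrm{EFF}(\psi)=\frac{\langle I,\psi\rangle^2}{p\|\psi\|^2}.\tag{2.4}$$

Let $e_0=\mathrm{EFF}(1)$. Huber's score is $I_c=\min(I,c)$, and $\mathrm{EFF}(I_c)\to1$ as $c\to\infty$.

In the rest of this section $p=1$, so that $e_0=2/\pi$ and $2\Phi(b)-1=\beta$. Let φ be the standard normal density and $\bar\Phi=1-\Phi$. We shall use the standard facts that $m(x)=\varphi(x)/\bar\Phi(x)-x$ is positive and decreasing, and that

$$\frac{x}{1+x^2}<\frac{\bar\Phi(x)}{\varphi(x)}<\frac1x,\qquad x>0.\tag{2.5}$$

Let $\chi_d$ equal $x$ for $x\le d$ and $d+m(d)$ for $x>d$. This is the likelihood score for normal data censored at $\pm d$. Put

$$e_C(d)=\|\chi_d\|^2=2\Phi(d)-1-2d\varphi(d)+2\varphi(d)^2/\bar\Phi(d).$$

**LEMMA 2.** *The function $e_C$ increases strictly from $2/\pi$ to $1$. If a nonzero $f\in L^2(\nu)$ is constant on $(d,\infty)$, then $\mathrm{EFF}(f)\le e_C(d)$, with equality exactly when $f$ is proportional to $\chi_d$.*

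PROOF. Differentiation gives $e_C'=2\varphi m^2$, and the limits are immediate. For such an $f$ we have $\langle I,f\rangle=\langle\chi_d,f\rangle$, and the Cauchy–Schwarz inequality applies. □

2.3. *Three scale estimates.* Let $q=\Phi^{-1}(3/4)\approx0.6745$, and normalize each scale to equal $1$ at Φ. The length of the shortest half (the shorth), the median absolute deviation (MAD) and the interquartile range (IQR) satisfy (A2), with

$$\begin{aligned}
\text{shorth:}&\quad 2\Phi(qs)-1=\Phi(b),\\
\text{MAD:}&\quad \Phi(b+qs)-\Phi(b-qs)=\Phi(b),\\
\text{IQR, }\varepsilon<\tfrac14:&\quad 2qs=\Phi^{-1}\Big(\frac{3}{4(1-\varepsilon)}\Big)-\Phi^{-1}\Big(\frac{1}{4(1-\varepsilon)}\Big).
\end{aligned}\tag{2.6}$$

These are the values at $F_y$ for large $|y|$. The first two are maximal because an interval of normal probability $\Phi(b)=1/\{2(1-\varepsilon)\}$ has $F$-probability at least $1/2$, and the median of $F$ lies in $[-b,b]$. For the third, the normal tail probabilities $u,v$ beyond the quartiles of $F$ lie in the triangle given by $u,v\le1/\{4(1-\varepsilon)\}$ and $1-u-v\le\Phi(b)$. On this triangle the convex function $-\Phi^{-1}(u)-\Phi^{-1}(v)$ is largest at a vertex.

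From (2.6), $s\le2$ for the shorth when $\varepsilon\le0.39$ and for the MAD when $\varepsilon\le0.32$. For the IQR, $s\to\infty$ as $\varepsilon\uparrow1/4$.

## 3. Efficiency constrained solution for a general scale.

3.1. *Candidate scores.* In this section $p$ is arbitrary. For $f\in L^2(\nu)$ let $\hat f$ be its isotonic regression, that is, its projection on the closed convex cone of nondecreasing functions. We use the following standard properties [see Barlow, Bartholomew, Bremner and Brunk (1972)]. The map $f\mapsto\hat f$ is nonexpansive and preserves pointwise order. Moreover,

$$\langle f-\hat f,\psi\rangle\le0\quad\text{for all nondecreasing }\psi\in L^2(\nu),\tag{3.1}$$

with equality if $\hat f-\psi$ is also nondecreasing. Finally, on the probability scale of ν, $\hat f$ is the derivative of the greatest convex minorant of the primitive of $f$.

It follows that $\hat f$ is continuous on $(0,\infty)$ when $f$ is. Indeed, the minorant is differentiable where it touches the primitive and locally affine elsewhere, and a differentiable convex function has a continuous derivative.

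Fix $B>b$ and write $L=L_B$ and $D=D_B$. For $\lambda>0$ let $\theta_\lambda=I+\lambda L$. Preservation of order gives

$$x\le\hat\theta_\lambda(x)\le\max_{[0,x]}\theta_\lambda,\tag{3.2}$$

so $\hat\theta_\lambda$ is unbounded and $\hat\theta_\lambda(0+)=0$. Also $\langle\hat\theta_\lambda,1\rangle=\langle\theta_\lambda,1\rangle>\lambda\beta$, because $D(1)>0$. There is thus a unique $M_\lambda>0$ with

$$\int(\hat\theta_\lambda-M_\lambda)_+\,d\nu=\lambda\beta.\tag{3.3}$$

Our candidates are $\psi_\lambda=\min(\hat\theta_\lambda,M_\lambda)$.

**LEMMA 3.** *For every ψ satisfying (A1),*

$$\langle I,\psi\rangle+\lambda D(\psi)\le\langle\psi_\lambda,\psi\rangle,\tag{3.4}$$

*with equality for $\psi=\psi_\lambda$ and for $\psi=1$. If $s=1$, then (3.4) holds for all bounded measurable $\psi\ge0$.*

PROOF. By (3.1) and (3.3),

$$\langle\theta_\lambda-\psi_\lambda,\psi\rangle=\langle\theta_\lambda-\hat\theta_\lambda,\psi\rangle+\langle(\hat\theta_\lambda-M_\lambda)_+,\psi\rangle\le\lambda\beta\sup\psi,$$

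which is (3.4). If ψ is $\psi_\lambda$ or $1$, then $\hat\theta_\lambda-\psi$ is nondecreasing, and $\psi=\sup\psi$ wherever $\hat\theta_\lambda>M_\lambda$. Equality follows. If $s=1$, then $L$ is increasing, so $\hat\theta_\lambda=\theta_\lambda$ and (3.1) is not needed. □

**LEMMA 4.** *The function $\lambda\mapsto D(\psi_\lambda)$ is continuous and strictly increasing on $(0,\infty)$, and it has a zero.*

PROOF. The left side of (3.3) is jointly continuous in λ and the truncation level, and strictly decreasing in the latter. Hence $M_\lambda$ and $D(\psi_\lambda)$ are continuous.

Apply Lemma 3 at each of λ and $\lambda'$ to both $\psi_\lambda$ and $\psi_{\lambda'}$. Combining the four relations gives

$$(\lambda-\lambda')\{D(\psi_\lambda)-D(\psi_{\lambda'})\}\ge\|\psi_\lambda-\psi_{\lambda'}\|^2 .$$

The right side is positive for $\lambda\ne\lambda'$, since

$$\langle\psi_\lambda,1\rangle=\langle I,1\rangle+\lambda D(1).\tag{3.5}$$

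As $\lambda\to0$, (3.2) and (3.3) force $M_\lambda\to\infty$, while $\langle\psi_\lambda,L\rangle\le\|\theta_\lambda\|\,\|L\|$ stays bounded. So $D(\psi_\lambda)<0$ for small λ. As $\lambda\to\infty$, (3.5) gives $\|\psi_\lambda\|\to\infty$. So $\lambda D(\psi_\lambda)=\|\psi_\lambda\|^2-\langle I,\psi_\lambda\rangle>0$ for large λ. □

3.2. *Solution of the primal and dual problems.* Let $\psi_B^*$ be the candidate at the zero in Lemma 4, and put $e^*(B)=\mathrm{EFF}(\psi^*_B)$. The equality case of Lemma 3 gives

$$\langle\psi_B^*,\psi_B^*-I\rangle=0,\qquad e^*(B)=\|\psi^*_B\|^2/p.\tag{3.6}$$

We can now state the main result.

**THEOREM 1.** *Let $p\ge1$ and $0<\varepsilon<1/2$, and assume (A2).*

(i) *For each $B>b$, the score $\psi_B^*$ is continuous, tends to $0$ at the origin and has maximum bias $B$. Up to a positive factor, it is the only maximizer of $\mathrm{EFF}(\psi)$ among scores satisfying (A1) and $B_\psi\le B$.*

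(ii) *The function $e^*$ is a continuous increasing bijection from $(b,\infty)$ onto $(e_0,1)$. Let $B^*$ be its inverse. For $e_0<e<1$, the score $\psi^*_{B^*(e)}$ is, up to a positive factor, the only solution of (1.2) among scores satisfying (A1).*

PROOF. (i) The first assertion follows from the construction and Lemma 1. If $B_\psi\le B$, Lemmas 1 and 3 give

$$0<\langle I,\psi\rangle\le\langle\psi_B^*,\psi\rangle\le\|\psi_B^*\|\,\|\psi\|.\tag{3.7}$$

By (3.6), $\mathrm{EFF}(\psi)\le e^*(B)$, and equality forces ψ to be proportional to $\psi_B^*$.

(ii) If $B<B'$, then $\psi_B^*$ is feasible at $B'$ and is not proportional to $\psi^*_{B'}$, since their biases differ. So $e^*$ is strictly increasing.

For $\eta>0$ we have $D_B(\psi^*_B+\eta)=\eta D_B(1)>0$, so $\psi^*_B+\eta$ has bias less than $B$. Letting $\eta\to0$ proves left continuity.

Now let $B_n\downarrow B\ge b$. By Helly's theorem, a subsequence of $\psi^*_{B_n}/\sup\psi^*_{B_n}$ converges pointwise to a nondecreasing ψ with $0\le\psi\le1$ and $\langle\psi,L_B\rangle=\beta$. Then ψ satisfies (A1), $B_\psi\le B$, and $\mathrm{EFF}(\psi)=\lim e^*(B_n)$. For $B>b$ this proves right continuity. For $B=b$ we have $\langle1-\psi,L_b\rangle=0$, so $\psi=1$ and $e^*(b+)=e_0$.

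Each Huber score has finite bias, so $e^*(B)\to1$ as $B\to\infty$. Finally, a score with $\mathrm{EFF}(\psi)\ge e$ and $B_\psi\le B^*(e)$ is a maximizer in (i), which gives the last assertion. □

For $p=1$ the odd extension of $\psi^*_B$ is continuous. It is therefore also the solution within the smaller class of scores used by Martin and Zamar.

## 4. The univariate solution and the conjectured form.

4.1. *The possible shapes.* Let $p=1$. Then

$$L(x)=\frac{s\{\varphi(sx-B)-\varphi(sx+B)\}}{2\varphi(x)},\qquad G(x):=\int_x^\infty L\,d\nu=\Phi(sx+B)-\Phi(sx-B).$$

Up to a factor, $L$ is the function $\tilde\Delta$ in Section 4 of Martin and Zamar (1993). In the next two lemmas $B>0$ and $\lambda>0$ are arbitrary, and $\theta=I+\lambda L$.

**LEMMA 5.** *Either θ is strictly increasing, or there are $0<x_1<x_2$ such that θ increases on $[0,x_1]$, decreases on $[x_1,x_2]$ and increases on $[x_2,\infty)$. In the second case put $\ell=\theta(x_2)$. Then $\hat\theta=\theta$ outside one interval $[a_1,a_2]$, with $0<a_1<x_1$ and $a_2>x_2$. On this interval $\hat\theta$ equals a constant $h>\ell$, and*

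$$\theta(a_1)=\theta(a_2)=h,\qquad\int_{a_1}^{a_2}(\theta-h)\varphi\,dx=0.\tag{4.1}$$

PROOF. The case $s=1$ is clear. For $s>1$ put $\tau=(s^2-1)^{-1/2}$, $a=sB\tau$ and $u=x/\tau$. Then $L$ is proportional to $\sinh(au)\exp(-u^2/2)$, so

$$L'=-k(u)L/\tau,\qquad L''=\{k(u)^2-k'(u)\}L/\tau^2,$$

where

$$k(u)=u-a\coth(au),\qquad k'(u)=1+\frac{a^2}{\sinh^2(au)}.\tag{4.2}$$

The function $k$ increases from $-\infty$ to $\infty$, and $k'$ decreases. On the half-line where $k>0$, the difference $k^2-k'$ therefore increases and has one zero $u_*$. Put $x_*=\tau u_*$. Thus $L'$ is positive before the mode of $L$, decreases from the mode to $x_*$, and then increases to $0$. Hence $\{\theta'<0\}$ is either empty or an interval $(x_1,x_2)$ containing $x_*$.

In the second case, each $h\in[\ell,\theta(x_1)]$ determines $a_1\le x_1$ and $a_2\ge x_2$ with $\theta(a_i)=h$. The integral in (4.1) is continuous in $h$, positive at $h=\ell$ and negative at $h=\theta(x_1)$. Choose a zero, and let $f$ be θ with its values on $[a_1,a_2]$ replaced by $h$. Then $f$ is nondecreasing. The difference $\theta-f$ has ν-integral zero and changes sign once, from positive to negative. So $\langle\theta-f,\psi\rangle\le0$ for all nondecreasing ψ, with equality for $\psi=f$. This identifies $f$ as $\hat\theta$. □

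The next lemma will show that, for $s\le2$, the optimal truncation level cannot exceed ℓ. We state it in a form that also serves in Section 5.

**LEMMA 6.** *Suppose that $1<s\le2$ and that θ is not increasing. Then $\ell>1.4$. If $M>\ell$ and $f\in L^2(\nu)$ satisfies*

$$f\ge\min(\theta,\ell),\qquad f\ge I\text{ on }(0,M),\qquad f=M\text{ on }[M,\infty),$$

*then $\langle f,f-I\rangle>0$.*

PROOF. By (4.2), $k(u)<u-1/u$ and $1<k'(u)<1+u^{-2}$. Since $k(u_*)=k'(u_*)^{1/2}$, it follows that $u_*>1.6$ and $1<k(u_*)<1.18$. As $\tau\ge3^{-1/2}$,

$$x_*>0.92,\qquad \frac{L(x_*)}{|L'(x_*)|}=\frac{\tau}{k(u_*)}>0.48 .$$

Put $\ell_1=x_*+0.48$, so that $\ell_1>1.4$. Because θ is not increasing, $\lambda>1/|L'(x_*)|$. Convexity of $L$ on $[x_*,\infty)$ gives

$$\theta(x)\ge x+\frac{L(x_*)+L'(x_*)(x-x_*)}{|L'(x_*)|}>\ell_1,\qquad x\ge x_* .$$

Hence $\ell>\ell_1$, and $f\ge\ell_1$ on $[x_*,\infty)$.

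On $[u_*-\frac12,u_*]$ we have $k'<2$ and therefore $k>0$. Since $\tau/2>1/4$, $L$ decreases on $[x_*-\frac14,x_*]$. On that interval $\theta(x)\ge x+0.48$, and so $f(x)\ge x+0.48$.

By (2.5), $z\int_z^\infty(x-z)\varphi\,dx$ has derivative $\varphi(z)-2z\bar\Phi(z)<0$ for $z\ge1$. Also $f(f-I)\ge0$ on $(0,M)$. Consequently

$$\begin{aligned}
\tfrac12\langle f,f-I\rangle&=\int_0^Mf(f-x)\varphi\,dx-M\int_M^\infty(x-M)\varphi\,dx\\
&\ge\int_{x_*-1/4}^{x_*}0.48(x+0.48)\varphi\,dx+\ell_1\int_{x_*}^{\ell_1}(\ell_1-x)\varphi\,dx-\ell_1\int_{\ell_1}^\infty(x-\ell_1)\varphi\,dx\\
&\ge0.12(\ell_1-\tfrac14)\varphi(x_*)-\ell_1\bar\Phi(x_*)\{m(x_*)-0.48\}.
\end{aligned}$$

The first term exceeds $0.098\,\ell_1\varphi(x_*)$. Since $m(x_*)<m(0.92)<0.55$ and $\bar\Phi(x_*)<\varphi(x_*)/0.92$, the subtracted term is less than $0.077\,\ell_1\varphi(x_*)$. □

4.2. *Resolution of the conjecture.* Now let θ and $M$ be those of $\psi^*_B$. By Lemma 5 there are two possibilities. If θ is increasing or $M\le h$, then $\psi^*_B$ equals θ up to some point and is constant afterward. Otherwise, for some $c>a_2$,

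$$\psi_B^*(x)=\begin{cases}\theta(x),&x\le a_1\text{ or }a_2\le x\le c,\\ h,&a_1\le x\le a_2,\\ M,&x\ge c,\end{cases}\qquad h<M.\tag{4.3}$$

In this case we say that the score has an *interior plateau*. Such a score is not of the form (1.3), because a nonzero combination of $I$ and $L$ is analytic and is constant on no interval.

**THEOREM 2.** *Let $p=1$.*

(i) *If (A2) holds with $s\le2$, then $\psi_B^*=\min(\theta,M)$ for every $B>b$, so the conjectured form (1.3) is correct. This covers the shorth for $\varepsilon\le0.39$ and the MAD for $\varepsilon\le0.32$.*

(ii) *Let $S$ be the normalized IQR and let $e=0.9$. Then $B^*(e)<1.6$ for all $\varepsilon<1/4$, whereas the maximum bias of the Huber score of efficiency $e$ tends to infinity as $\varepsilon\uparrow1/4$. For all $\varepsilon<1/4$ sufficiently close to $1/4$, the optimal score has an interior plateau and is not of the form (1.3).*

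PROOF. (i) There is nothing to prove if θ is increasing. Otherwise suppose that $M>\ell$. By (3.2) and Lemma 5, $f=\psi_B^*$ satisfies the hypotheses of Lemma 6, which contradicts (3.6). So $M\le\ell$, and then $\min(\hat\theta,M)=\min(\theta,M)$.

(ii) Take $\psi(x)=\min\{\max(x,0.6),1.6\}$. Direct integration gives $\langle I,\psi\rangle>0.917$ and $\|\psi\|^2<0.928$, so $\mathrm{EFF}(\psi)>0.9$. Since $\beta<1/3$,

$$D_{1.6}(\psi)\ge0.6\{2\Phi(1.6)-1\}-1.6/3>0$$

whatever the value of $s$. Hence $B^*(e)<1.6$.

The odd extension of $I_c$ has Lipschitz constant $1$, so $\langle I_c,L_t\rangle\le t/s$. By Lemma 1, $B_{I_c}\ge\beta cs$, which tends to infinity.

Finally, let $B=B^*(e)$, and suppose that $\psi^*_B$ has no interior plateau along a sequence $\varepsilon\uparrow1/4$. Then it equals θ on an interval $(0,c]$ and is constant afterward. By Lemma 2, $c$ is bounded away from zero. Put $x'=s^{-1}$ and $x''=s^{-1/2}$, so that eventually $x'<x''<c$. As $B<1.6$,

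$$\frac{L(x'')}{L(x')}\le s^{1/2}\exp\{1.6s^{1/2}-(s^2-1)(s^{-1}-s^{-2})/2\}\to0 .$$

Thus, eventually,

$$2\lambda L(x'')\le\lambda L(x')\le\theta(x')\le\theta(x'')=x''+\lambda L(x''),$$

which gives $\psi_B^*(x'')\le2x''$. It follows that

$$\beta M=\langle\psi_B^*,L\rangle\le2x''+MG(x'')\le2s^{-1/2}+M\bar\Phi(s^{1/2}-1.6).$$

So $M\to0$. This is impossible, since $M\ge\|\psi_B^*\|=e^{1/2}$. □

In case (i) the solution is easy to compute. If $c$ is the truncation point, then $M=c+\lambda L(c)$, and (3.3) becomes

$$\lambda=\frac{2\{\varphi(c)-c\bar\Phi(c)\}}{\beta-G(c)+2\bar\Phi(c)L(c)} .$$

Only the scalar equation $D_B(\psi)=0$ for $c$ remains.

## 5. Scores that need not be monotone.

For a redescending score, (2.2) may have several roots, and the bias depends on which one is chosen. We allow any choice that is continuous in the position of a point contamination. Efficiency is still defined by (2.4).

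(A3) $\psi:[0,\infty)\to[0,\infty)$ is bounded, continuous and not identically zero, with $\psi(0)=0$. For each $y$, $T(F_y)$ is a root of (2.2) at $F_y$, and $y\mapsto T(F_y)$ is continuous.

**THEOREM 3.** *Suppose that either*

(a) *the scale is known, $p\ge1$, $0<\varepsilon<1/2$ and $e_0<e<1$; or*

(b) *$p=1$, $S$ is the normalized MAD, $0<\varepsilon\le0.32$ and $0.94\le e<1$.*

*If (A3) holds and $\mathrm{EFF}(\psi)\ge e$, then $\sup_y|T(F_y)|\ge B^*(e)$. Equality holds only if ψ is proportional to $\psi^*_{B^*(e)}$.*

PROOF. Put $B=B^*(e)$ and assume that $\sup_y|T(F_y)|\le B$. It suffices to show that ψ is proportional to $\psi_B^*$, since the supremum then equals $B$ by the proof of Lemma 1. Let $t_0$ maximize $\langle\psi,L_t\rangle$ over $[0,B]$. Note that $t_0>0$.

(a) Fix $r>0$ and a unit vector $w$. The continuous map $t\mapsto T(F_{t+rw})$ sends the closed ball of radius $B$ into itself. By Brouwer's theorem it has a fixed point $t$. There (2.2) reads

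$$(1-\varepsilon)E\Psi(Z-t)+\varepsilon\psi(r)w=0 .$$

Taking norms gives $\beta\psi(r)=\langle\psi,L_{|t|}\rangle\le\langle\psi,L_{t_0}\rangle$. Since $r$ is arbitrary, $D_{t_0}(\psi)\ge0$. As ψ is not constant, this implies $\langle1,L_{t_0}\rangle>\beta$, that is, $t_0>b$. By the last part of Lemma 3, (3.7) holds with $t_0$ in place of $B$. Therefore

$$e\le\mathrm{EFF}(\psi)\le e^*(t_0)\le e^*(B)=e .$$

So $t_0=B$, and ψ is proportional to $\psi^*_B$.

(b) Put $r_1=q+b/s$. For $y\ge sr_1$ the median of $F_y$ is $b$, and $S(F_y)=s$. From (2.6),

$$\Phi(b-qs)=\Phi(b+qs)-\Phi(b)<\Phi(-b).\tag{5.1}$$

Hence $qs>2b$ and $r_1<3q/2<1.012$. Evaluation gives $e_C(1.012)<0.939$, so $e_C(r_1)<e$.

For $y>0$ the left side of (2.2) is positive at every $t<0$, so $T(F_y)\ge0$. For $r\ge r_1$ the map $t\mapsto T(F_{t+sr})$ therefore has a fixed point in $[0,B]$, at which $\beta\psi(r)=\langle\psi,L_t\rangle$. Thus ψ belongs to the closed convex cone

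$$K=\{f\in L^2(\nu):f\ge0,\ \langle f,L_{t_0}\rangle\ge\beta N(f)\},\qquad N(f)=\operatorname*{ess\,sup}_{x\ge r_1}f(x).$$

Let $f$ be the projection of $I$ on $K$. Then $\langle f,f-I\rangle=0$ and $\langle I,\psi\rangle\le\langle f,\psi\rangle$. So

$$e\le\mathrm{EFF}(\psi)\le\mathrm{EFF}(f),\tag{5.2}$$

and the second inequality is strict unless ψ is proportional to $f$.

The indicator of $(0,r_1)$ satisfies the convex constraint $\beta N(\cdot)\le\langle\cdot,L_{t_0}\rangle$ strictly. A convex program with a strictly feasible point has a Lagrange multiplier [Luenberger (1969), Section 8.3]. Hence for some $\lambda\ge0$, with $\theta=I+\lambda L_{t_0}$, the function $f$ minimizes

$$\tfrac12\|u-\theta\|^2+\lambda\beta N(u)$$

over nonnegative $u\in L^2(\nu)$ with $N(u)<\infty$. Put $M=N(f)$. Pointwise minimization subject to $N(u)\le M$ shows that $f=\theta$ on $(0,r_1)$ and $f=\min(\theta,M)$ on $[r_1,\infty)$.

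Suppose that θ is not increasing and $M>\ell$. Since $s\le2$, Lemma 6 gives $M>1.4>r_1$. Then $f$ satisfies the hypotheses of that lemma, contradicting $\langle f,f-I\rangle=0$. Hence $\min(\theta,M)$ is nondecreasing: it equals θ up to some $c\ge0$ and equals $M$ afterward.

If $c\le r_1$, then $f$ is constant on $(r_1,\infty)$, and Lemma 2 contradicts (5.2). So $c>r_1$, and $f=\min(\theta,M)$ satisfies (A1) with $D_{t_0}(f)\ge0$. By Lemma 1, $B_f\le t_0\le B$. Theorem 1 and (5.2) now show that ψ, $f$ and $\psi_B^*$ are proportional. □

## 6. Comparison with Huber's score.

6.1. *Bounds and limits.* Let $p=1$ and fix $e\in(2/\pi,1)$. The efficiency of $I_c$ increases from $2/\pi$ to $1$, so we may define $c$ and $d$ by

$$\mathrm{EFF}(I_c)=e=e_C(d).$$

By Lemma 2, $d<c$. Write $B^H=B_{I_c}$, $B^*=B^*(e)$ and $\psi^*=\psi^*_{B^*}$. Near the origin $\psi^*$ equals θ, which is not linear. Theorem 1 therefore gives $B^*<B^H$ for every ε.

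The idea of comparing location estimates by the growth of their bias near breakdown appears in Berrendero and Zamar (1999), and we claim no priority for the growth rate of a fixed score. Part (iii) below also treats the optimal score, which changes with ε.

**THEOREM 4.** *Let $p=1$, fix $e\in(2/\pi,1)$, and assume (A2), with $s=s(\varepsilon)$, for each ε considered.*

(i) *If $\varepsilon\to0$ and $s\to1$, the efficiency that can be gained without exceeding the bias of Huber's score satisfies*

$$e^*(B^H)-e=O\{\varepsilon^4+(s-1)^2\}.$$

(ii) *If the scale is known, then $B^H-B^*\le c-d$ for all $\varepsilon<1/2$.*

(iii) *As $\varepsilon\uparrow1/2$,*

$$\frac{B^*-b}{s}\to d,\qquad\frac{B^H-b}{s}\to c,\qquad\|\psi^*-\chi_d\|\to0 .$$

*In particular, the constant in (ii) is sharp.*

PROOF. (i) Let $B=B^H$, $L=L_B$, $J=I-I_c$ and $\gamma=\langle I,I_c\rangle/\|I_c\|^2>1$. Define

$$\Delta=\frac sBL-I,\qquad v=I+(\gamma-1)\frac sB\Big\{L-\frac{\beta J}{\langle J,1\rangle}\Big\}.$$

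If $D_B(\psi)\ge0$, then $\langle I,\psi\rangle\le\langle v,\psi\rangle$, with equality for $\psi=I_c$. Hence $e^*(B)\le\|v\|^2$, and $v-\gamma I_c$ is orthogonal to $I_c$. Also, $v-\gamma I_c$ differs from $(\gamma-1)\Delta$ by a multiple of $J$. Therefore

$$v-\gamma I_c=(\gamma-1)\Big\{\Delta-\frac{\langle\Delta,I_c\rangle}{\langle J,I_c\rangle}J\Big\}.$$

Since $\|\gamma I_c\|^2=e$, we obtain $e^*(B)\le e+C\|\Delta\|^2$, where $C$ depends only on $e$. Now

$$\Delta(x)=s^2\exp\{-B^2/2-(s^2-1)x^2/2\}\frac{\sinh(sBx)}{B}-x$$

is smooth in $(s,B^2)$ and vanishes at $(1,0)$. For $1\le s\le2$ and $B\le1$, its partial derivatives in these two variables are bounded by a constant times $\exp(3x)$. So $\|\Delta\|=O(B^2+s-1)$.

In the notation of Lemma 1, $\beta c=g(B,s)\ge g(B,2)$. The function $g(\cdot,2)$ is increasing with positive derivative at zero, so $B=O(\varepsilon)$.

(ii) For $s=1$, θ is convex and increasing, with $\theta(0)=0$. The truncation point $c^*$ of $\psi^*$ is at least $d$, by Lemma 2. Hence $\psi^*/M\le I_{c^*}/c^*\le I_d/d$, and Lemma 1 gives $B^*\ge B_{I_d}$.

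The bias $B(u)=B_{I_u}$ solves

$$E[Y;|Y|<u]+u\{P(Y>u)-P(Y<-u)\}=\beta u,\qquad Y\sim N(B(u),1).$$

Implicit differentiation gives $B'(u)=E[Y\mid|Y|<u]/u<1$. So $B^H-B_{I_d}\le c-d$.

(iii) Let ψ satisfy (A1) with $\sup\psi=1$. By Lemma 1,

$$2\bar\Phi(b)=1-\beta=E\big[1-\Psi((Z+B_\psi)/s)\big].$$

If $\psi=1$ on $(u,\infty)$, the expectation is at most $2\bar\Phi(B_\psi-su)$, and so

$$B_\psi\le b+su.\tag{6.1}$$

For any $u>0$ the expectation is at least $\{1-\psi(u)\}\bar\Phi(B_\psi-su)$. As $\varepsilon\uparrow1/2$ we have $b\to\infty$, and $\bar\Phi(b-\eta)/\bar\Phi(b)\to\infty$ for each $\eta>0$. Since $s\ge1$, the following holds along any sequence $\varepsilon\uparrow1/2$, even if ψ varies with ε:

$$\limsup\psi(u)<1\quad\Longrightarrow\quad\liminf\frac{B_\psi-b}{s}\ge u.\tag{6.2}$$

Applying (6.1) and (6.2) to $I_c/c$ proves the limit for $B^H$.

The score $\chi_d$ has efficiency $e$, so (6.1) gives $B^*\le b+sd$. From any sequence $\varepsilon\uparrow1/2$ extract a subsequence along which $\psi^*/M$ converges pointwise, to $\psi_\infty$ say. By (6.2), $\psi_\infty=1$ on $(d,\infty)$. By dominated convergence its efficiency is $e_C(d)$. Lemma 2 shows that $\psi_\infty$ is proportional to $\chi_d$. In particular $\psi_\infty(u)<1$ for $u<d$, and (6.2) gives $(B^*-b)/s\to d$. Finally, $\|\psi^*\|^2=e=\|\chi_d\|^2$, so $\psi^*\to\chi_d$ in $L^2(\nu)$. □

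6.2. *Numerical values.* By (2.6) and (5.1), as $\varepsilon\uparrow1/2$ the ratio $qs/b$ tends to $1$ for the shorth and to $2$ for the MAD. By Theorem 4, $B^H/B^*$ then tends to $(q+c)/(q+d)$ and to $(q+2c)/(q+2d)$, respectively. Table 1 evaluates these limits.

TABLE 1
*The constants of Theorem 4 and the limiting ratio $B^H/B^*$*

| $e$ | $c$ | $d$ | Shorth | MAD |
|---|---|---|---|---|
| 0.85 | 0.732 | 0.556 | 1.14 | 1.20 |
| 0.90 | 0.982 | 0.774 | 1.14 | 1.19 |
| 0.95 | 1.345 | 1.109 | 1.13 | 1.16 |

## 7. Concluding remarks.

Theorem 4 accounts for the close agreement with Huber's score that Martin and Zamar observed at small ε. The possible gain in efficiency is $O(\varepsilon^4)$ for known scale and $O(\varepsilon^2)$ when $s=1+O(\varepsilon)$. The agreement is not uniform in ε: near $1/2$ the optimal score approaches the censored score $\chi_d$ instead. When the scale estimate breaks down before the median does, Theorem 2 shows that the ratio of the two biases can be unbounded.

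Some questions remain. For the shorth and the MAD with $s>2$, Theorem 1 gives the optimum, but we have not determined whether it has the form (1.3). Among nonmonotone scores with estimated scale, we have proved optimality only in case (b) of Theorem 3. Our multivariate results assume a spherical model and do not cover an estimated scatter matrix. Finally, all the results concern M-estimates. Some restriction of this kind is needed, since an example in Section 5 of Martin and Zamar (1993), credited there to a referee, combines full efficiency with a bias arbitrarily close to that of the median.
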